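# Sharp Limits on the Identifiability of Chemical Reaction Networks from Stationary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary snapshot of a cell population is often the only data available for fitting a chemical reaction network. Grunberg and Del Vecchio gave an algebraic test for whether such data determine the rate constants up to a common factor. In this work, we determine how far identifiability can extend in their setting, the linear noise approximation with all species observed. With $n$ species and $m$ values of the extrinsic noise, an identifiable network has at most $mn(n+3)/2+1$ reactions. We attain this bound for all $n$ and $m$, at known volume, with a network in which a copy number scales one reaction. Networks with at most two reactants per reaction attain it asymptotically when $m=o(n^2)$. We also show that every stable network of production, degradation and pairwise mutual degradation can be recovered from its stationary distribution. One symmetric eigenvalue problem yields the volume, the interaction graph, and the rate constants up to one factor per connected component. For the complete graph this meets the corresponding bound for unknown volume, yet the Nullstellensatz test fails for every $n\ge3$. Finally, we show that one shared activator can make the direction of an activation, or the mechanism of a degradation, impossible to discriminate.

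## 1 Introduction

Before fitting a model, one would like to know whether perfect data would determine its parameters. This is the question of structural identifiability [2]. Its global form asks for uniqueness at every parameter value, with no exceptional set. For stochastic reaction networks, the question has been studied when the dynamics are observed [4, 5]. Single cell measurements, however, often destroy the cell and provide only a stationary distribution.

Grunberg and Del Vecchio [7] studied this case under the linear noise approximation (LNA). They reduced global identifiability to a rank condition and gave a sufficient test based on Hilbert's Nullstellensatz. The test is run one network at a time, and their examples without extrinsic noise have at most three species and eight reactions. They also discriminated between mechanisms of interaction for two species, and showed by example that copy number variation can create identifiability. It is natural to ask how large an identifiable network can be, how much extrinsic noise can add, and whether the test and the discrimination results persist for more species.

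The closest results for arbitrary dimension concern the Lyapunov equation, which is linear in the Jacobian once the covariance is known [14]. If the diffusion matrix is known and diagonal, the Jacobian is globally identifiable exactly when its graph has no two-cycles [3]. Still with known diffusion, some graphs with two-cycles are generically identifiable [6], and the equivalence of acyclic graphs has been characterized [1]. Higher cumulants give generic identifiability for connected graphs under non-Gaussian noise [11]. Symmetric couplings can be read from the inverse covariance when all noise intensities are equal [12], and a uniform noise intensity has been used as an approximation for microRNA networks [10]. These results do not cover networks of mutual degradation reactions. There, every interaction is a two-cycle, and the diffusion matrix is unknown and not diagonal. For multiple experiments, Sontag [13] showed that $2r+1$ generic experiments identify whatever can be identified in an analytic model with $r$ parameters. Our question is the complementary one of how many parameters a prescribed set of conditions can identify.

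In this work, we answer these questions for the LNA with all species observed. Let $N=n(n+3)/2$, the number of means and covariances of $n$ species.

1. **Sequestration networks.** For stable networks of production, degradation and pairwise mutual degradation, the stationary distribution determines the volume, the graph, and the rates up to one factor per component (Theorem 3.1). For connected graphs the reconstruction is stable under errors in the data (Theorem 3.2). The complete graph has $N$ reactions, the most possible when the volume is unknown.
2. **A limit of the algebraic test.** The test of [7] fails on this identifiable network for every $n\ge3$ (Theorem 3.3).
3. **Model discrimination.** At known volume, a sequestration network with at least one edge is discriminable from all catalytic networks (Theorem 4.1). In contrast, the two-species discrimination results of [7] fail once a shared activator is added (Theorem 4.2).
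4. **Extrinsic noise.** At known volume and with $m$ values of the extrinsic noise, the largest number of reactions in an identifiable network is exactly $mN+1$ (Theorem 5.1). With at most two reactants per reaction it is $(1-o(1))mN$ when $m=o(n^2)$ (Theorem 5.2).

The upper bounds are elementary counts. The work lies in attaining them for all rate constants simultaneously.

Section 2 fixes the setting and proves the upper bounds. Section 3 treats sequestration networks, Section 4 model discrimination, and Section 5 extrinsic noise.

## 2 Problem Setting

### 2.1 The linear noise approximation

Consider a chemical reaction network (CRN) with species $\mathrm X_1,\dots,\mathrm X_n$ and $r$ reactions. Reaction $\ell$ has reactant vector $\nu_\ell$, net change $s_\ell$ and propensity $q_\ell=k_\ell x^{\nu_\ell}$. Put
$$f=\sum_\ell q_\ell s_\ell,\qquad J=\frac{\partial f}{\partial x},\qquad C=\sum_\ell q_\ell s_\ell s_\ell^T .$$
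We call $k$ *admissible* if $f$ has exactly one zero $x$ in $\mathbb R^n_{\ge0}$ and $J$ is Hurwitz there. Under the LNA [15], the stationary distribution of the concentrations in volume $\Omega$ is then $\mathcal N(x,P/\Omega)$, where
$$f=0,\qquad JP+PJ^T+C=0. \tag{1}$$
As observed in [7], these are $N$ equations that are linear in $k$. We write them as $A(x,P)k=0$.

For a symmetric matrix $T$, we write $T^\circ$ for its diagonal part. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\mathbf 1$ is the vector of ones.

**Example 1 (Three mutually degrading species).** Take the reactions $\emptyset\to\mathrm X_i$ with rate constant $3$, $\mathrm X_i\to\emptyset$ with rate constant $1$, and $\mathrm X_i+\mathrm X_j\to\emptyset$ with rate constant $1$, for $i,j\in\{1,2,3\}$ and $i\neq j$. Then (1) gives
$$x=\mathbf 1,\qquad P=\tfrac54I-\tfrac3{20}\mathbf 1\mathbf 1^T .$$

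### 2.2 Identifiability

We model extrinsic noise as in [7]. A cell carries a value $u$ from a finite set $U$ with probability $\rho(u)>0$. Its rate constants are the entrywise product $g(u)\odot k$, for a known function $g$. The observed distribution is
$$\sum_{u\in U}\rho(u)\,\mathcal N(x_u,P_u/\Omega), \tag{2}$$
where $(x_u,P_u)$ solves (1) for $g(u)\odot k$. A CRN without extrinsic noise has $|U|=1$ and $g=\mathbf 1$.

**Definition 2.1.** Suppose that $g(u)\odot k$ is admissible for all $k>0$ and $u\in U$. The CRN is *identifiable* if, at a given $\Omega$, the distribution (2) determines $k>0$ up to a scalar factor. It is *identifiable with its volume* if (2) also determines $\Omega$. Two models are *discriminable* if no admissible choices of their rate constants give the same distribution.

The first notion is the stationary global identifiability of [7]. The second is relevant when all species are measured in a common unit whose size in molecules is unknown.

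### 2.3 A counting bound

**Lemma 2.1.** *Let $|U|=m$. An identifiable CRN has $r\le mN+1$. A CRN that is identifiable with its volume has $r\le mN$.*

*Proof.* Fix $k>0$ and stack the matrices $A(x_u,P_u)\operatorname{diag}g(u)$ into an $mN\times r$ matrix $\bar A$. By admissibility, every positive vector in $\ker\bar A$ gives the same distribution as $k$. The kernel contains $k>0$, so identifiability forces it to be a line, as in [7, Theorem 3.1]. Hence $r\le mN+1$.

If $r=mN+1$, then $\bar A$ has full row rank. Replace each $P_u$ by $(\Omega'/\Omega)P_u$, with $\Omega'$ close to $\Omega$. The kernel is still a line and moves continuously, so it contains some $k'>0$. The pairs $(k,\Omega)$ and $(k',\Omega')$ give the same distribution. ∎

## 3 Identifiability of Sequestration Networks

In this section there is no extrinsic noise. A *sequestration network* has the reactions
$$\emptyset\xrightarrow{b_i}\mathrm X_i,\qquad \mathrm X_i\xrightarrow{d_i}\emptyset,\qquad \mathrm X_i+\mathrm X_j\xrightarrow{c_{ij}}\emptyset\quad(i\ne j),$$
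with $b_i>0$, $d_i\ge0$ and $c_{ij}=c_{ji}\ge0$. (The same name is used in [9] for a family with an additional synthesis reaction.) Its graph $G$ has an edge $ij$ when $c_{ij}>0$.

Since $b>0$, every equilibrium $x$ is positive. Put $D=\operatorname{diag}(\sqrt{x_i})$ and define the symmetric matrix $B$ by
$$B_{ii}=b_i/x_i,\qquad B_{ij}=c_{ij}\sqrt{x_ix_j}\quad(i\ne j).$$
The rate constants are recovered from $x$ and $B$ by
$$b_i=x_iB_{ii},\qquad c_{ij}=\frac{B_{ij}}{\sqrt{x_ix_j}},\qquad d_i=B_{ii}-\sum_{j\ne i}B_{ij}\sqrt{x_j/x_i}. \tag{3}$$

**Lemma 3.1.** *If every $d_i>0$, then the rate constants are admissible. For any admissible rate constants, $0\prec B\preceq2B^\circ$, and $F=D^{-1}PD^{-1}$ satisfies*
$$BF+FB=B+B^\circ. \tag{4}$$

*Proof.* The function
$$\sum_i(d_ie^{z_i}-b_iz_i)+\sum_{i<j}c_{ij}e^{z_i+z_j}$$
has gradient $-f(x)$, where $x_i=e^{z_i}$. Its Hessian is
$$W=-JD^2=\operatorname{diag}(d_ix_i)+\sum_{i<j}c_{ij}x_ix_j(e_i+e_j)(e_i+e_j)^T,$$
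so $0\preceq W\preceq2W^\circ$. At an equilibrium, $W_{ii}=b_i$. Therefore
$$W=DBD,\qquad J=-DBD^{-1},\qquad C=W+\operatorname{diag}(b)=D(B+B^\circ)D. \tag{5}$$
If $d>0$, the function is coercive and $W\succ0$ everywhere. The equilibrium then exists and is unique, and $J$ is Hurwitz. For any admissible rate constants, $J$ is nonsingular, so $B\succ0$. Substituting (5) into (1) gives (4). ∎

We now state the main result of this section. For symmetric matrices $\Phi$ and $T\ne0$, define the Rayleigh quotient
$$\mu_\Phi(T)=\frac{2\operatorname{tr}(T\Phi T)}{\|T\|^2+\|T^\circ\|^2}.$$

**Theorem 3.1.** *Let $\mathcal N(x,\Sigma)$ be the stationary distribution of a sequestration network with admissible rate constants and volume $\Omega$. Put $\Phi=D^{-1}\Sigma D^{-1}$.*

i) *The minimum of $\mu_\Phi$ is $1/\Omega$. The minimizers are exactly the nonzero matrices $\operatorname{diag}(v)B$ with $v$ constant on each connected component of $G$.*

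ii) *A second admissible sequestration network has the same stationary distribution if and only if it has the same volume and the same graph, and its rate constants differ by one positive factor per component.*

*Proof.* Put $Z=F-\frac12I$, where $F=\Omega\Phi$. Equation (4) becomes
$$BZ+ZB=B^\circ. \tag{6}$$
We use this equation twice. As an equation for $Z$, it gives
$$Z=\int_0^\infty e^{-\tau B}B^\circ e^{-\tau B}\,d\tau\succ0. \tag{7}$$
The operator $\mathcal L(T)=ZT+TZ$ is therefore self-adjoint and positive definite on symmetric matrices. Its inverse is
$$\mathcal L^{-1}(Y)=\int_0^\infty E_\tau YE_\tau\,d\tau,\qquad E_\tau=e^{-\tau Z}.$$
As an equation for $B$, (6) says that $B=\mathcal L^{-1}(B^\circ)$.

Define
$$H_{ij}=\int_0^\infty (E_\tau)_{ij}^2\,d\tau .$$
The matrix $H$ is symmetric and entrywise nonnegative, although $Z$ may have entries of both signs. For any vector $t$, the diagonal of $\mathcal L^{-1}(\operatorname{diag}t)$ is $Ht$. In particular, the positive vector $\beta$ with $\beta_i=B_{ii}$ satisfies $H\beta=\beta$.

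Let $\mathcal Q(T)=\mathcal L(T)-T^\circ=FT+TF-T-T^\circ$. Then
$$\langle T,\mathcal Q(T)\rangle=(\Omega\mu_\Phi(T)-1)(\|T\|^2+\|T^\circ\|^2).$$
Given $T$ with diagonal $t$, put
$$v_i=t_i/\beta_i,\qquad V=\operatorname{diag}(v),\qquad R=T-\mathcal L^{-1}(T^\circ).$$
Expanding gives $\langle R,\mathcal L(R)\rangle=\langle T,\mathcal L(T)\rangle-2t^Tt+t^THt$. Hence
$$\langle T,\mathcal Q(T)\rangle=\langle R,\mathcal L(R)\rangle+t^T(I-H)t .$$
We apply the usual ground state identity of Perron–Frobenius theory to the last term. Since $\beta_i^2=\sum_jH_{ij}\beta_i\beta_j$,
$$\langle T,\mathcal Q(T)\rangle=\langle R,\mathcal L(R)\rangle+\sum_{i<j}H_{ij}\beta_i\beta_j(v_i-v_j)^2\ \ge\ 0. \tag{8}$$
Thus $\mu_\Phi\ge1/\Omega$.

Suppose that (8) vanishes. Then $R=0$, and $(E_\tau)_{ij}=0$ for all $\tau$ whenever $v_i\ne v_j$. So $V$ commutes with every $E_\tau$, and
$$T=\mathcal L^{-1}(VB^\circ)=VB.$$
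Since $T$ is symmetric, $v_i=v_j$ whenever $B_{ij}\ne0$. Conversely, if $v$ is constant on components, then $V$ commutes with $B$ and, by (7), with $Z$. Hence $\mathcal Q(VB)=0$. This proves i).

The matrix $\Phi$ depends only on the distribution. By i), a second network with the same distribution has $\Omega'=\Omega$ and $B'=\operatorname{diag}(v)B$, with $v$ constant on components. Comparing diagonals gives $v>0$, and (3) gives the claim about the rate constants. Conversely, different components do not interact, so their time scales can be changed separately without changing the distribution. ∎

In particular, the network on a given graph is identifiable exactly when the graph is connected. The complete graph gives $2n+\binom n2=N$ reactions and is identifiable with its volume. The second bound of Lemma 2.1 is therefore sharp for $m=1$ and every $n$.

**Example 1 (continued).** Suppose that $\Omega=1$, and consider the matrices $T$ with diagonal entries $\alpha$ and off-diagonal entries $\delta$. Then
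$$2\operatorname{tr}(T\Phi T)-\|T\|^2-\|T^\circ\|^2=\tfrac35(\alpha-3\delta)^2 .$$
The minimizer is proportional to $B=2I+\mathbf 1\mathbf 1^T$, and (3) returns $b_i:d_i:c_{ij}=3:1:1$.

Minimizing $\mu_\Phi$ is a symmetric generalized eigenvalue problem of size $n(n+1)/2$. We next bound its sensitivity to errors in $\Phi$. For connected $G$ with $n\ge2$, put
$$\kappa=\frac{\max_i\beta_i}{\min_i\beta_i},\qquad 
\gamma=\min_{v\text{ nonconstant}}\frac{\sum_{i<j}B_{ij}^2(v_i-v_j)^2}{\min_a\sum_{i,j}B_{ij}^2(v_i-a)^2}.$$
Here $\kappa$ is the spread of the turnover rates, and $\gamma\in(0,2]$ is the spectral gap of the random walk with weights $B_{ij}^2$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $G$ be connected and $n\ge2$. Let $\hat\Phi$ be symmetric with $\Omega\|\hat\Phi-\Phi\|_2\le\eta$. If $\hat T$ minimizes $\mu_{\hat\Phi}$, with $\|\hat T\|=1$ and minimum value $\hat\mu$, then*
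$$|\Omega\hat\mu-1|\le2\eta,\qquad \operatorname{dist}(\hat T,\mathbb RB)\le288\,\kappa^3\eta/\gamma .$$

*Proof.* Keep the notation of the previous proof, and call the two terms in (8) $\mathcal E_1$ and $\mathcal E_2$. Since $\|B\|_2\le2\max_i\beta_i$, equation (7) gives $Z\succeq I/(4\kappa)$. Hence $\|R\|^2\le2\kappa\mathcal E_1$. Moreover,
$$\mathcal L^{-1}(VB^\circ)-VB=\int_0^\infty(E_\tau V-VE_\tau)B^\circ E_\tau\,d\tau .$$
By the Cauchy–Schwarz inequality, the squared norm of this matrix is at most
$$(\max_i\beta_i)^2\cdot2\sum_{i<j}H_{ij}(v_i-v_j)^2\cdot2\kappa\le4\kappa^3\mathcal E_2 .$$
Therefore $\|T-VB\|^2\le6\kappa^3\langle T,\mathcal Q(T)\rangle$.

Since $T$ is symmetric, $\|VB-BV\|\le2\|T-VB\|$. The definition of $\gamma$ then gives
$$\operatorname{dist}(VB,\mathbb RB)^2\le\frac{\|VB-BV\|^2}{2\gamma}\le\frac2\gamma\|T-VB\|^2 .$$
Using $\gamma\le2$, we obtain $\operatorname{dist}(T,\mathbb RB)^2\le(48\kappa^3/\gamma)\langle T,\mathcal Q(T)\rangle$. The operator $\mathcal Q$ is self-adjoint and $\mathcal Q(B)=0$, so
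$$\operatorname{dist}(T,\mathbb RB)\le(48\kappa^3/\gamma)\|\mathcal Q(T)\|. \tag{9}$$

Finally, $|\mu_{\hat\Phi}-\mu_\Phi|\le2\eta/\Omega$ everywhere, which proves the first claim. The minimizer satisfies $\hat\Phi\hat T+\hat T\hat\Phi=\hat\mu(\hat T+\hat T^\circ)$, so
$$\mathcal Q(\hat T)=\Omega\big((\Phi-\hat\Phi)\hat T+\hat T(\Phi-\hat\Phi)\big)+(\Omega\hat\mu-1)(\hat T+\hat T^\circ).$$
This has norm at most $6\eta$, and (9) completes the proof. ∎

The proof of Theorem 3.1 relies on positivity, which the algebraic test does not see. The test of [7, Theorem 3.2] uses the ideal $\mathcal I$ generated by the polynomials $y_\ell^2k_\ell-1$, the entries of $A(x,P)k$, and the $(r-1)\times(r-1)$ minors of $A(x,P)$. It succeeds when $1\in\mathcal I$. It does succeed for the two-species sequestration network [7, Example 4].

**Theorem 3.3.** *For every $n\ge3$, the sequestration network on the complete graph, with all $N$ reactions present, is identifiable, but $1\notin\mathcal I$.*

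*Proof.* Identifiability follows from Lemma 3.1 and Theorem 3.1. We construct a common complex zero of $\mathcal I$.

Fix $x>0$ and a real symmetric $Z$, and put $P=D(Z+\frac12I)D$. For symmetric $T$, let $k(T)$ be given by (3) with $T$ in place of $B$. The map $T\mapsto k(T)$ is linear and injective. The identities (5) do not depend on the signs of the rate constants, so $A(x,P)k(T)=0$ whenever
$$ZT+TZ=T^\circ. \tag{10}$$

It suffices to find $Z$ and two linearly independent solutions $B,T$ of (10) such that $B$ has no zero entry. Indeed, each $d_i$ in (3) is then a nonzero Laurent polynomial in $\sqrt{x_1},\dots,\sqrt{x_n}$. We can therefore choose $x$ so that $k=k(B)$ has no zero entry. Then $\operatorname{rank}A(x,P)\le r-2$, and each equation $y_\ell^2k_\ell=1$ has a complex solution.

Take an orthonormal basis that begins with
$$w_0=\frac{e_1-e_2}{\sqrt2},\qquad w_1=\frac{e_1+e_2}{\sqrt2},\qquad w_2=\frac{e_3+\dots+e_n}{\sqrt{n-2}}.$$
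In this basis, let
$$B=(-1)\oplus B_0\oplus\omega I_{n-3},\qquad Z=(-\tfrac12)\oplus Z_0\oplus(-\omega^{-1})I_{n-3}.$$
For $n=3$, the last blocks are absent, and we take
$$B_0=\begin{bmatrix}3&-\sqrt2\\-\sqrt2&-2\end{bmatrix},\quad Z_0=\begin{bmatrix}1/2&1/\sqrt2\\1/\sqrt2&0\end{bmatrix},\quad\theta=\sqrt2 .$$
For $n\ge4$, we take
$$B_0=\begin{bmatrix}3&-2\\-2&0\end{bmatrix},\quad Z_0=\begin{bmatrix}1/2&1/2\\1/2&1/4\end{bmatrix},\quad\theta=2,\quad\omega=-\frac{2(n-2)}{n-3}.$$

In the standard basis, $B^\circ=\operatorname{diag}(1,1,-2,\dots,-2)$ and $B_{12}=2$. For distinct $j,l\ge3$, we have $B_{1j}=B_{2j}=(B_0)_{12}/\sqrt{2(n-2)}$ and $B_{jl}=2/(n-3)$. So $B$ has no zero entry. In both cases $B_0Z_0+Z_0B_0=\operatorname{diag}(1,-2)$, and hence $B$ solves (10).

Now put $z=w_1+\theta w_2$ and $T=w_0z^T+zw_0^T$. In both cases $(Z-\frac12I)z=w_1$. Therefore
$$ZT+TZ=w_0w_1^T+w_1w_0^T=\operatorname{diag}(1,-1,0,\dots,0)=T^\circ .$$
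Since $T\ne0$ and $T_{12}=0\neq B_{12}$, the two solutions are independent. ∎

**Remark 3.1.** Theorem 3.3 concerns the ideal $\mathcal I$ as defined in [7]. It does not exclude the Positivstellensatz certificates suggested in [7, Remark 3.3].

### 3.1 Examples

**Example 2 (MicroRNAs and their targets).** Suppose that several microRNAs are degraded together with their target mRNAs, so that $G$ is bipartite. For admissible rate constants, Theorem 3.1 determines which microRNA acts on which target, without being told which species are the microRNAs. Examples 4 and 7 of [7] are the paths on two and three vertices.

## 4 Model Discrimination

By Theorem 3.1, the $2^{n(n-1)/2}$ sequestration graphs on $n$ species are pairwise discriminable, even at unknown volume. We now compare sequestration with other mechanisms at a common known volume.

Call a CRN *catalytic* if it has the following properties:

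- Each reaction changes a single species by one molecule.
- A reaction that produces $\mathrm X_i$ does not have $\mathrm X_i$ as a reactant.
- A reaction that removes $\mathrm X_i$ has exactly one $\mathrm X_i$ among its reactants.

This class allows any combination of basal production, degradation, activation $\mathrm X_j\to\mathrm X_j+\mathrm X_i$, enzymatic degradation $\mathrm X_i+\mathrm X_j\to\mathrm X_j$, and their cooperative versions. The next theorem extends [7, Example 9] to any number of species.

**Theorem 4.1.** *At a common volume, a sequestration network with at least one edge is discriminable from every catalytic CRN on the same species.*

*Proof.* Consider the sequestration network first. By (4), the matrix $Y=F-e_ie_i^T$ satisfies $BY+YB=C_i$, where $C_i$ is $B+B^\circ$ with row and column $i$ set to zero. The matrix $C_i$ is positive semidefinite with kernel $\mathbb Re_i$. Hence
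$$Y=\int_0^\infty e^{-\tau B}C_ie^{-\tau B}\,d\tau\succeq0 .$$
If $z^TYz=0$ for some $z\ne0$, then $e^{-\tau B}z\in\mathbb Re_i$ for all $\tau\ge0$. In that case $e_i$ is an eigenvector of $B$, so vertex $i$ is isolated. It follows that
$$x_i(P^{-1})_{ii}=(F^{-1})_{ii}\le1, \tag{11}$$
with strict inequality at every vertex that is not isolated.

Suppose that a catalytic CRN has the same $x$ and $P$. Let $\lambda_ix_i$ be the total flux that removes $\mathrm X_i$, which equals the total flux that produces it. Then $J_{ii}=-\lambda_i$ and $C=2\operatorname{diag}(\lambda_ix_i)$. Each $\lambda_i$ is positive, since otherwise row $i$ of $J$ would vanish. Multiplying the second equation of (1) by $P^{-1}$ and taking the trace gives
$$\sum_i\lambda_i\big(x_i(P^{-1})_{ii}-1\big)=0, \tag{12}$$
which contradicts (11). ∎

Equation (12) is a Gaussian form of the stationary balance of information flows [8].

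**Example 1 (continued).** Here $x_i(P^{-1})_{ii}=19/20$ for each $i$. At the same volume, no catalytic CRN reproduces this distribution.

We now show that discrimination breaks down when mechanisms are mixed. For two species, [7, Examples 8 and 9] show that one can determine the direction of an activation, and can tell mutual degradation from enzymatic degradation. Both conclusions fail after adding one further species, even though it is observed and its role is known.

Let $n\ge3$, and fix a sign $\sigma_{ij}\in\{1,-1\}$ for each pair $2\le i<j\le n$. Let $\mathcal F_\sigma$ be the family of CRNs with the reactions $\emptyset\rightleftharpoons\mathrm X_i$ for all $i$, the activations $\mathrm X_1\to\mathrm X_1+\mathrm X_i$ for $i\ge2$, and exactly one further reaction for each such pair:

- If $\sigma_{ij}=1$, it is $\mathrm X_i\to\mathrm X_i+\mathrm X_j$ or $\mathrm X_j\to\mathrm X_i+\mathrm X_j$.
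- If $\sigma_{ij}=-1$, it is $\mathrm X_i+\mathrm X_j\to\emptyset$, $\ \mathrm X_i+\mathrm X_j\to\mathrm X_i$, or $\mathrm X_i+\mathrm X_j\to\mathrm X_j$.

**Theorem 4.2.** *For every $n\ge3$, every $\sigma$ and every volume, there is a single distribution that each CRN in $\mathcal F_\sigma$ produces for some positive admissible rate constants.*

*Proof.* Let $S$ be the symmetric matrix indexed by $2,\dots,n$ with $S_{ii}=1$ and $S_{ij}=1+\sigma_{ij}$. For small $\varepsilon>0$, put $p=\sqrt\varepsilon\,\mathbf 1$ and
$$x=\mathbf 1,\qquad P=\begin{bmatrix}1&p^T\\p&I+\varepsilon S+pp^T\end{bmatrix}.$$
Fix a CRN in $\mathcal F_\sigma$. Give both reactions $\emptyset\rightleftharpoons\mathrm X_1$ the rate constant $1$. Give the activation of $\mathrm X_i$ by $\mathrm X_1$ the rate constant $a_i$, and the reaction of the pair $ij$ the rate constant $\varepsilon c_{ij}$. Choose the basal production and degradation constants $b_i,d_i$ so that the total production and removal fluxes of $\mathrm X_i$ at $x=\mathbf 1$ both equal $\lambda_i$.

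With $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_n)$, we then have
$$J=\begin{bmatrix}-1&0\\a&M\end{bmatrix},\qquad M=-\Lambda+\varepsilon M_1,\qquad C=\begin{bmatrix}2&0\\0&2\Lambda+\varepsilon C_1\end{bmatrix}.$$
The matrices $M_1$ and $C_1$ are linear in $c$ and have zero diagonal. For each of the five mechanisms,
$$(M_1+M_1^T+C_1)_{ij}=\sigma_{ij}c_{ij}.$$
For mutual degradation, for instance, the three terms are $-c_{ij}$, $-c_{ij}$ and $c_{ij}$.

The first column of the covariance equation in (1) holds when $a=p-Mp$. After this substitution and division by $\varepsilon$, the remaining block reads
$$2\,\mathbf 1\mathbf 1^T-\Lambda S-S\Lambda+M_1+M_1^T+C_1+\varepsilon(M_1S+SM_1^T)=0 .$$
This is a square linear system in $(\lambda,c)$. At $\varepsilon=0$, the diagonal equations force $\lambda_i=1$, and the others then force $c_{ij}=2$. The system is thus nonsingular, and for small $\varepsilon$ it has a solution with $\lambda_i=1+O(\varepsilon)$ and $c_{ij}=2+O(\varepsilon)$. Consequently
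$$a_i=\sqrt\varepsilon\,(2+O(\varepsilon)),\qquad b_i+a_i=1+O(\varepsilon),\qquad d_i=1+O(\varepsilon).$$
All rate constants are positive, and $J$ is Hurwitz.

It remains to check that the equilibrium is unique. Any nonnegative equilibrium has $x_1=1$. Its largest remaining coordinate satisfies $d_ix_i\le b_i+a_i+O(\varepsilon)x_i$, and so is at most $2$. On $[0,2]^{n-1}$, the remaining rate equations have Jacobian $-I+O(\varepsilon)$ and hence define an injective map. The family $\mathcal F_\sigma$ is finite, so one $\varepsilon$ works for all its members. ∎

### 4.1 Examples

**Example 3 (A reversed activation).** Let three genes have basal production constants $(9,3,5)$ and degradation constants $(9,9,15)$. Let $\mathrm X_1$ activate $\mathrm X_2$ and $\mathrm X_3$ with constants $6$ and $7$, and let $\mathrm X_2$ activate $\mathrm X_3$ with constant $3$. Then $x=\mathbf 1$, $C=\operatorname{diag}(18,18,30)$, and
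$$J=\begin{bmatrix}-9&0&0\\6&-9&0\\7&3&-15\end{bmatrix},\qquad P=\frac19\begin{bmatrix}9&3&3\\3&11&3\\3&3&11\end{bmatrix}.$$
Exchanging $\mathrm X_2$ and $\mathrm X_3$ reverses the activation between them and leaves $x$ and $P$ unchanged.

## 5 The Largest Gain from Extrinsic Noise

We now attain the first bound of Lemma 2.1. Throughout this section $\Omega$ is known. The extrinsic noise is a scalar copy number $u>0$ that multiplies a single production rate, and no reporter species is added.

We use the theorem of Yakowitz and Spragins [16] that a finite mixture of distinct nonsingular multivariate Gaussians determines its components and weights. In both constructions below, each species has a first order degradation reaction and a positive mean, so $C\succ0$ and $P\succ0$. The mean of the first species increases strictly with $u$, so ordering the components by this mean matches them to $U$. The distribution (2) therefore determines $(x_u,P_u)$ for each $u\in U$.

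Define the CRN $\mathcal C_{n,m}$ by the following reactions:

| Reaction | Range | Total propensity, with $t=x_1$ |
|---|---|---|
| $\emptyset\to\mathrm X_1$ | | $ub$ |
| $a\mathrm X_1\to(a-1)\mathrm X_1$ | $1\le a\le2m$ | $h(t)$ |
| $\mathrm X_i\to\emptyset$ | $2\le i\le n$ | $d_ix_i$ |
| $a\mathrm X_1\to a\mathrm X_1+\mathrm X_i$ | $2\le i\le n$, $\ 1\le a\le2m-1$ | $\chi_i(t)$ |
| $a\mathrm X_1\to a\mathrm X_1+\mathrm X_i+\mathrm X_j$ | $2\le i\le j\le n$, $\ 1\le a\le m$ | $\psi_{ij}(t)=\psi_{ji}(t)$ |

The polynomials $h$, $\chi_i$ and $\psi_{ij}$ vanish at $0$, and their other coefficients are the rate constants. The number of reactions is
$$1+2m+2m(n-1)+m\binom n2=mN+1 .$$

**Theorem 5.1.** *For all $n,m\ge1$, the CRN $\mathcal C_{n,m}$ is identifiable for every finite $U\subset\mathbb R_{>0}$ with $|U|\ge m$, and for no $U$ with $|U|<m$. Hence the largest number of reactions in an identifiable CRN with $n$ species and $m$ values of the extrinsic noise is exactly $mn(n+3)/2+1$.*

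*Proof.* Put $\varphi_i=\chi_i+2\psi_{ii}+\sum_{j\ne i}\psi_{ij}$, which has degree at most $2m-1$. The rate equations are
$$\dot x_1=ub-h(x_1),\qquad\dot x_i=\varphi_i(x_1)-d_ix_i .$$
Since $h$ is increasing and unbounded, all positive rate constants are admissible. The equilibrium value $t_u$ of $x_1$ is positive and increases strictly with $u$. Lemma 2.1 now gives the claim for $|U|<m$.

Suppose that $|U|\ge m$, and select $m$ values of $u$. At $t=t_u$, and with $P=P_u$, equations (1) include
$$h(t)=ub,\qquad h'(t)P_{11}=ub, \tag{13}$$
$$\frac{\varphi_i(t)}{d_i}=x_i,\qquad\frac{\varphi_i'(t)}{d_i}=\frac{P_{1i}}{P_{11}}\Big(1+\frac{h'(t)}{d_i}\Big). \tag{14}$$
In particular, $P_{1i}>0$. Let a second set of positive rate constants, marked with tildes, give the same distribution. Rescale it so that $\tilde b=b$.

By (13), the polynomial $\tilde h-h$ has a double zero at each of the $m$ points $t_u$. It also vanishes at $0$ and has degree at most $2m$. So $\tilde h=h$.

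Next consider $\Delta=\tilde\varphi_i/\tilde d_i-\varphi_i/d_i$, which has degree at most $2m-1$ and vanishes at $0$. By (14),
$$\Delta(t_u)=0,\qquad\Delta'(t_u)=\frac{P_{1i}}{P_{11}}\,h'(t_u)\Big(\frac1{\tilde d_i}-\frac1{d_i}\Big).$$
Suppose that $\tilde d_i\ne d_i$. Then the $m$ slopes $\Delta'(t_u)$ are nonzero and all have the same sign. So $\Delta$ has another zero between any two consecutive points $t_u$. Counting $0$, this gives $2m$ zeros of a nonzero polynomial of degree at most $2m-1$, a contradiction. Therefore $\tilde d_i=d_i$. Now $\Delta$ has $m$ double zeros, so $\tilde\varphi_i=\varphi_i$.

The two networks thus have the same $J$ at each selected $u$, and by (1) they have the same $C$. For distinct $i,j\ge2$,
$$C_{ij}=\psi_{ij}(t_u),\qquad C_{ii}=\varphi_i(t_u)+d_ix_i+2\psi_{ii}(t_u). \tag{15}$$
Hence, for all $i,j\ge2$, the polynomial $\tilde\psi_{ij}-\psi_{ij}$ vanishes at $0$ and at $m$ positive points. Its degree is at most $m$, so it is zero. Finally, $\tilde\chi_i=\chi_i$ by the definition of $\varphi_i$. ∎

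**Example 4 (Two species and two copy numbers).** The CRN $\mathcal C_{1,1}$ is Example 1 of [7]. The CRN $\mathcal C_{2,2}$ has eleven reactions and is identifiable with $U=\{1,2\}$. Without extrinsic noise, no identifiable CRN on two species has more than six.

**Remark 5.1.** For fixed $n$, reactions of growing order are unavoidable when $u$ scales only one reaction. The unscaled reactions with a given reactant vector enter $f$ and $C$ only through $\sum k_\ell s_\ell$ and $\sum k_\ell s_\ell s_\ell^T$, which comprise $N$ numbers. An identifiable CRN therefore has at most $N$ unscaled reactions for each reactant vector. With at most two reactants per reaction, this gives $r\le1+N\binom{n+2}2$.

Thus networks with one scaled reaction and at most two reactants per reaction can approach $mN$ reactions only when $m=O(n^2)$. The next theorem shows that they do so whenever $m=o(n^2)$.

**Theorem 5.2.** *Let $L=\lceil\sqrt m\,\rceil$, and suppose that $n'=n-2L+1\ge1$. There is a CRN with $n$ species and*
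$$r=n+2L-1+m\binom{n'+1}2$$
*reactions, each with at most two reactant molecules and only one scaled by $u$, that is identifiable for every finite $U\subset\mathbb R_{>0}$ with $|U|\ge m$. If $n\to\infty$ and $m=o(n^2)$, then $r/(mN+1)\to1$.*

*Proof.* Let $\mathcal A=\{1,\dots,L\}\cup\{2L,3L,\dots,L^2\}$, which has $2L-1$ elements. Every $e\in\mathcal A$ other than $1$ is a sum $e'+e''$ of two smaller elements. Every $a\in\{1,\dots,m\}$ is an element of $\mathcal A$ or a sum of two elements.

The species are $\mathrm Y_e$ for $e\in\mathcal A$, and $\mathrm X_1,\dots,\mathrm X_{n'}$. For each $a\le m$, fix a complex $\mathrm K_a$ of one or two $\mathrm Y$ molecules whose indices sum to $a$. The reactions are:

- $\emptyset\to\mathrm Y_1$, with rate constant $ub$;
- first order degradation of each species $\mathrm V$, with rate constant $d_{\mathrm V}$;
- $\mathrm Y_{e'}+\mathrm Y_{e''}\to\mathrm Y_{e'}+\mathrm Y_{e''}+\mathrm Y_e$, once for each $e\ne1$;
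- $\mathrm K_a\to\mathrm K_a+\mathrm X_i+\mathrm X_j$, for $1\le a\le m$ and $1\le i\le j\le n'$.

Their number is $r$. The rate equations are triangular, so all positive rate constants are admissible. By induction, the equilibrium concentration of $\mathrm Y_e$ is a positive multiple of $u^e$. The monomial of $\mathrm K_a$ is therefore a positive multiple of $u^a$ at equilibrium. By the Vandermonde determinant, any linear combination of these $m$ monomials is determined by its values at $m$ of the observed equilibria.

Normalize $b=1$. The mean of $\mathrm Y_1$ determines $d_{\mathrm Y_1}$. For any other species $\mathrm V$, let $\varphi_{\mathrm V}(y)$ be its total production rate. This is either a multiple of a single monomial or a combination of the $m$ monomials above. The mean of $\mathrm V$ equals $\varphi_{\mathrm V}/d_{\mathrm V}$, so the data determine the polynomial $\varphi_{\mathrm V}/d_{\mathrm V}$.

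The $(\mathrm Y_1,\mathrm V)$ entry of the covariance equation is
$$\Big(1+\frac{d_{\mathrm Y_1}}{d_{\mathrm V}}\Big)P_{\mathrm Y_1\mathrm V}=\sum_{e\in\mathcal A}\frac{\partial(\varphi_{\mathrm V}/d_{\mathrm V})}{\partial y_e}\,P_{\mathrm Y_1\mathrm Y_e}.$$
Induction along the triangular order shows that $P_{\mathrm Y_1\mathrm V}>0$. This equation therefore determines $d_{\mathrm V}$, and hence $\varphi_{\mathrm V}$. So $J$, and then $C$, are determined at each $u$.

As in (15), the matrix $C$ determines the total propensity of the reactions that produce $\mathrm X_i+\mathrm X_j$, for each $i\le j$. This propensity is a combination of the $m$ monomials, so its coefficients are determined as well.

Finally, $m=o(n^2)$ implies $n'/n\to1$, which gives the limit. ∎

## 6 Conclusion

We have determined the largest number of reactions in a CRN that is identifiable from a stationary LNA distribution, for every number of species and of extrinsic noise values. We have also solved the identification problem for all stable sequestration networks, and located points at which the algebraic test and the discrimination results of [7] cease to extend. Table 1 lists the extremal networks.

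| Setting | Upper bound on $r$ | Construction |
|---|---|---|
| No extrinsic noise, unknown volume | $N$ | Attained by sequestration on the complete graph |
| $m$ noise values, known volume | $mN+1$ | Attained by $\mathcal C_{n,m}$ |
| $m=o(n^2)$ noise values, known volume, at most two reactants | $mN+1$ | $(1-o(1))mN$ reactions, Theorem 5.2 |

**Table 1.** Identifiable CRNs on $n$ species, where $N=n(n+3)/2$.

All of these results concern the LNA with every species observed. The stationary distribution of the chemical master equation carries further information in its higher moments, and Lemma 2.1 does not limit what that information can identify. We have not treated unobserved species, nor found the exact maximum for two-reactant networks at every $m$.

## References

[1] C. Améndola, T. Boege, B. Hollering and P. Misra, *Structural identifiability of graphical continuous Lyapunov models*, arXiv:2510.04985.

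[2] R. Bellman and K. J. Åström, *On structural identifiability*, Math. Biosci. 7 (1970), 329–339.

[3] P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, *Identifiability in continuous Lyapunov models*, SIAM J. Matrix Anal. Appl. 44 (2023), 1799–1821.

[4] G. Enciso, R. Erban and J. Kim, *Identifiability of stochastically modelled reaction networks*, arXiv:2006.02272.

[5] L. Faul, L. Hoessly and P. Xia, *Identifiability of SDEs for reaction networks*, arXiv:2505.07638.

[6] A. L. Garcez Vicente and S. Salehkaleybar, *Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables*, arXiv:2610.31310.

[7] T. W. Grunberg and D. Del Vecchio, *Identifiability of chemical reaction networks with intrinsic and extrinsic noise from stationary distributions*, arXiv:2109.09943.

[8] J. M. Horowitz and M. Esposito, *Thermodynamics with continuous information flow*, Phys. Rev. X 4 (2014), 031015.

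[9] B. Joshi and A. Shiu, *A survey of methods for deciding whether a reaction network is multistationary*, arXiv:1412.5257.

[10] A. Martirosyan, M. Marsili and A. De Martino, *Translating ceRNA susceptibilities into correlation functions*, arXiv:1701.05400.

[11] C. O. Recke and N. R. Hansen, *Identifiability and estimation in continuous Lyapunov models*, arXiv:2603.17142.

[12] J. Ren, W.-X. Wang, B. Li and Y.-C. Lai, *Noise bridges dynamical correlation and topology in coupled oscillator networks*, Phys. Rev. Lett. 104 (2010), 058701.

[13] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci. 12 (2002), 553–583.

[14] R. Steuer, J. Kurths, O. Fiehn and W. Weckwerth, *Observing and interpreting correlations in metabolomic networks*, Bioinformatics 19 (2003), 1019–1026.

[15] N. G. van Kampen, *Stochastic Processes in Physics and Chemistry*, North-Holland, 1992.

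[16] S. J. Yakowitz and J. D. Spragins, *On the identifiability of finite mixtures*, Ann. Math. Statist. 39 (1968), 209–214.
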